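\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\pt}{\widetilde{p}}
\newtheorem{claim}{Claim}
\newtheorem{result}{Result}

\begin{document}
\title{An elementary proof of Robust SSDU\\ by term-by-term minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust SSDU, due to Millard and Chiew, trains a Magnetic Resonance Imaging (MRI) reconstruction network on noisy, sub-sampled data, with the guarantee that the corrected network output is the conditional mean of the clean k-space. Existing proofs of such guarantees condition on the network input, factor out the conditional mean of the sampling mask, evaluate it and invert it. We give a proof without these steps. The self-supervised and supervised losses are finite sums of the same terms, each of which can be minimized on its own, so it only matters which terms are present. None is missing, because a sample that was never acquired could instead have been acquired and withheld. The correction at inference then follows from one vanishing covariance, as in Recorrupted-to-Recorrupted, and the weighted form of the guarantee takes a few more lines. The argument covers Bernoulli and column-wise sampling, and every other mask distribution for which the guarantee is true.
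\end{abstract}

\section{Introduction}

An MRI scanner measures the Fourier coefficients of an image, known as k-space. Scans can be shortened by skipping coefficients and estimating them with a neural network, but complete, clean examples to train on are often unavailable. Self-Supervised Learning via Data Undersampling (SSDU) \cite{yaman} therefore withholds some of the acquired samples from the network and uses them as its target. A statistical justification was given in \cite{mc23}.

For noisy data, Millard and Chiew \cite{mc24} combined SSDU with Noisier2Noise \cite{moran} to obtain Robust SSDU. Their main theorem, Claim 1 of \cite{mc24}, says that the optimal network returns the conditional mean of the fully sampled, noisy k-space. An affine correction turns this into the conditional mean of the clean k-space. Their proof imports one calculation from \cite{mc23}, and the correction imports another from \cite{moran}.

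The purpose of this paper is to prove both statements from first principles by a simpler route. We sort the loss by the sampling pattern of the input and the index of the output, and compare the resulting terms with those of supervised training. The whole proof of the main theorem is Appendix \ref{app:main}. We also re-derive the loss weighting of \cite{mc24}.

The closest existing arguments, and the simplest we know of, are the rank criterion of Ambient Diffusion \cite{daras}, its versions in \cite{sechaud,tachella}, and the weighted-risk identity of Xu \emph{et al.} \cite{xu}. Section \ref{sec:comp} says which of their steps are removed. Three ideas used here are borrowed. Minimizing a risk pattern by pattern is standard in regression with missing covariates \cite{lemorvan}. The intuition that the network cannot tell why an entry is missing appears in \cite{moran,mc23,daras}. The covariance cancellation is that of Recorrupted-to-Recorrupted (R2R) \cite{pang}, which was combined with splitting in \cite{sechaud}.

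\subsection{Notation}

We largely keep the symbols of \cite{mc24}. For $A\subseteq\{1,\dots,q\}$, the diagonal matrix $M_A$ keeps the entries in $A$ and zeroes the rest. The support of a vector is the set of indices where it is non-zero. Functions are measurable, equalities of random variables hold almost surely, and $0\cdot\infty=0$.

\section{Theory: background}

\subsection{Self-supervised recovery with Robust SSDU}\label{sec:model}

The ground truth is a random vector $Y_0\in\mathbb{C}^q$ with $\E\|Y_0\|_2^2<\infty$. The measurement noise is $N\sim\mathcal{CN}(0,\sigma_n^2I)$ and the noise added in training is $\Nt\sim\mathcal{CN}(0,\alpha^2\sigma_n^2I)$, where $\sigma_n,\alpha>0$. The scanner acquires a random set of indices $\Omega$, and a second set $\Lambda$ is drawn in training. The variables $Y_0$, $N$, $\Nt$ and $(\Omega,\Lambda)$ are independent. Writing
\begin{equation}
Z=Y_0+N,\qquad \Zt=Z+\Nt,\qquad S=\Omega\cap\Lambda,
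\end{equation}
the data and the network input are
\begin{equation}
Y=M_\Omega Z,\qquad \Yt=M_S(Y+\Nt)=M_S\Zt .
\end{equation}
Almost surely $\Zt$ has no zero entry, so $S$ is the support of $\Yt$.

The sampling probabilities $p_j=\Prob[j\in\Omega]$ and $\pt_j=\Prob[j\in\Lambda]$ are required in \cite{mc24} to satisfy, for all $j$,
\begin{equation}
p_j>0,\qquad\text{and}\qquad \pt_j<1\ \text{ if }\ p_j<1. \label{eq:req}
\end{equation}
The masks used there have the following form \cite[Sec.~III-C]{mc23}. The indices are partitioned into \emph{blocks}, and mutually independent coin flips decide whether each block is in $\Omega$ and whether it is in $\Lambda$. A block is a k-space location for Bernoulli sampling and a column for column-wise sampling. We assume this form except in Section \ref{sec:masks}. That section treats arbitrary masks, and shows that some assumption beyond \eqref{eq:req} is necessary, although the statement in \cite{mc24} leaves it implicit.

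The Robust SSDU loss of a function $f:\mathbb{C}^q\to\mathbb{C}^q$ is
\begin{equation}
L(f)=\E\|M_\Omega(f(\Yt)-Y)\|_2^2 .
\end{equation}
In \cite{mc24} this loss is conditioned on $\Yt$ and minimized over the parameters of a network $f_\theta$, whose Jacobian in $\theta$ is assumed to map onto the output space. By the chain rule, the optimal output $f_{\theta^*}(\Yt)$ is then a stationary point of the conditional loss. That loss is convex in the output, so no other output does better. Taking expectations, $f_{\theta^*}$ minimizes $L$ over all functions. It therefore suffices to find the minimizers of $L$.

\subsection{Least squares and Gaussian independence}

We rely on two textbook facts.

\begin{result}\label{res:ls}
A function $f$ minimizes $\E\|f(\Yt)-Z\|_2^2$ if and only if $f(\Yt)=\E[Z|\Yt]$.
\end{result}
\begin{proof}
By orthogonality, this loss exceeds its value at $\E[Z|\Yt]$ by $\E\|f(\Yt)-\E[Z|\Yt]\|_2^2$.
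\end{proof}

\begin{result}\label{res:gauss}
Two jointly Gaussian vectors, real or jointly circularly symmetric, are independent if their cross-covariance is zero.
\end{result}
\begin{proof}
Their joint characteristic function factorizes.
\end{proof}

\section{Theory: proposed proof}

\subsection{The minimizer of the Robust SSDU loss}

The following is the main theorem of \cite{mc24}.

\begin{claim}\label{clm:main}
Suppose that \eqref{eq:req} holds. Then $f$ minimizes $L$ if and only if
\begin{equation}
f(\Yt)=\E[Y_0+N|\Yt]. \label{eq:main}
\end{equation}
\end{claim}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Informally, the network faces a separate task for each input pattern $A$ and output index $j$. Sub-sampling the target changes how often a task is set, but not the task. So the optimum is the same as with fully sampled targets, provided that no task disappears:
\begin{equation}
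\Prob[S=A]>0\ \Longrightarrow\ \Prob[S=A,\ j\in\Omega]>0 \label{eq:cover}
\end{equation}
for all $A$ and $j$. The two parts of \eqref{eq:req} provide this. The first allows entry $j$ to be acquired, and the second allows it to be withheld.

\subsection{The correction at inference}

Robust SSDU passes the network output through the affine map
\begin{equation}
C(v)=v+\alpha^{-2}M_S(v-\Yt).
\end{equation}

\begin{claim}\label{clm:corr}
If $f$ satisfies \eqref{eq:main}, then $C(f(\Yt))=\E[Y_0|\Yt]$. Written out,
\begin{equation}
\E[Y_0|\Yt]=M_S\frac{(1+\alpha^2)f(\Yt)-\Yt}{\alpha^2}+M_{S^c}f(\Yt).
\end{equation}
\end{claim}
\begin{proof}
See Appendix \ref{app:corr}.
\end{proof}

The proof applies $C$ to the target $Z$. This gives the ground truth plus noise that cannot be predicted from the input, on sampled and unsampled indices alike.

\subsection{Loss weighting}

The weighted version of Robust SSDU uses
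\begin{equation}
W=\frac{1+\alpha^2}{\alpha^2}M_S+\mathcal{P}^{1/2}M_{\Omega\setminus\Lambda},
\end{equation}
where $\mathcal{P}$ is diagonal with $\mathcal{P}_{jj}=(1-p_j\pt_j)/(p_j(1-\pt_j))$. If $p_j=\pt_j=1$ this entry is never used, and we set it to $1$.

\begin{claim}\label{clm:weight}
Suppose that \eqref{eq:req} holds. For every function $f$,
\begin{multline}
\E\big[\|WM_\Omega(f(\Yt)-Y)\|_2^2\,\big|\,\Yt\big]\\
=\E\big[\|C(f(\Yt))-Y_0\|_2^2\,\big|\,\Yt\big]
+\sigma_n^2\Big(q+\frac{|S|}{\alpha^2}\Big). \label{eq:weight}
\end{multline}
\end{claim}
\begin{proof}
See Appendix \ref{app:weight}.
\end{proof}

The last term does not involve $f$. Setting $f=f_\theta$ and differentiating in $\theta$ gives the equality of gradients in Claim 3 and Appendix C of \cite{mc24}.

\subsection{Arbitrary mask distributions}\label{sec:masks}

The block structure enters the proof of Claim \ref{clm:main} only through \eqref{eq:cover}, and this condition cannot be weakened.

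\begin{claim}\label{clm:masks}
Let $(\Omega,\Lambda)$ have any joint distribution. The minimizers of $L$ are exactly the functions satisfying \eqref{eq:main} if and only if \eqref{eq:cover} holds. Claim \ref{clm:corr} holds in either case.
\end{claim}
\begin{proof}
See Appendix \ref{app:masks}.
\end{proof}

For masks with dependent entries, \eqref{eq:req} need not imply \eqref{eq:cover}. Take $q=2$, let $\Omega$ be $\{1\}$ or $\{2\}$ with equal probability, and let $\Lambda$ be an independent, uniformly random subset of $\{1,2\}$. Then $p_j=\pt_j=1/2$. However, the event $S=\{1\}$ has probability $1/4$ and excludes $2\in\Omega$.

No training method can succeed in this example. For a standard Gaussian $X$, the ground truths $(X,X)$ and $(X,-X)$ give the same distribution of $(\Omega,Y)$. Yet on $S=\{1\}$ they give the opposite values $\pm\Yt_1/(1+(1+\alpha^2)\sigma_n^2)$ for $\E[Y_{0,2}|\Yt]$.

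\section{Comparative proofs}\label{sec:comp}

The original proof \cite[App.~A]{mc24} starts from a stationarity equation and separates the cases $\Yt_j\neq0$ and $\Yt_j=0$. It takes the second case from \cite{mc23}, along with the value of $\Prob[Y_j=0|\Yt_j=0]$. It then merges the cases into one expression and divides by the resulting coefficient. Its final passage from conditioning on $\Yt_j$ to conditioning on $\Yt$ is where an assumption on the joint distribution of the mask entries is needed.

The later results \cite[Thm.~4.1]{daras}, \cite[Thm.~1]{sechaud} and \cite[Prop.~3.2]{tachella} apply to general linear measurements. In our notation, their hypothesis is that $Q=\E[M_\Omega|S]$ is invertible, which is equivalent to \eqref{eq:cover}. A complete proof of Claim \ref{clm:main} along these lines has three steps:
\begin{enumerate}
\item show that $\Omega$ and $Z$ remain independent given $\Yt$, so that $Q$ factors out of the conditional loss;
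\item minimize the $Q$-weighted conditional loss at each input and cancel $Q$;
\item find $Q$ by Bayes' rule to check that it is invertible.
\end{enumerate}
In the noise-free treatment of \cite{xu}, the corresponding steps are Theorem 1, Proposition 2 with Corollary 2, and Proposition 1.

Appendix \ref{app:main} never conditions on the input and never forms $Q$. Its identity \eqref{eq:sum1} could be recovered by grouping the weighted risk of \cite{xu} by pattern, but it follows at once from the independence assumed in the model, so step 1 is not needed. Step 2 is not needed because the terms are only matched with those of supervised training, and no weighted problem is solved. Step 3 is replaced by exhibiting one pair of masks. The entries of $Q$ are needed only for Claim \ref{clm:weight}, whose statement contains them.

For the noise we claim no improvement on R2R \cite{pang} beyond treating all indices at once. Its covariance argument replaces the calculation with Gaussian densities in \cite{moran,mc24}, and Appendix \ref{app:weight} then replaces the three lemmas of \cite{mc24}.

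\section{Discussion and conclusions}

The main theorem of Robust SSDU depends only on which pairs of masks are possible, and not on their probabilities. Its proof uses Gaussianity only to ensure that $Z$ is square integrable and that $\Zt$ has no zero entries. The distribution of the noise matters only for the correction and the weighting.

Two further cases need no extra work. First, \eqref{eq:cover} is preserved under mixtures of mask distributions. Claims \ref{clm:main} and \ref{clm:corr} therefore still hold when the sampling type and acceleration factor are drawn at random, independently of the data, from choices that each satisfy \eqref{eq:cover}. Varying these was raised as future work in \cite{mc24}. Second, if $\Omega=\{1,\dots,q\}$, then \eqref{eq:cover} is trivial and $W=I+\alpha^{-2}M_S$ for any distribution of $\Lambda$. Appendices \ref{app:main}--\ref{app:weight} then need no block structure, and give the guarantees for the companion method Noisier2Full of \cite{mc24}.

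As in \cite{mc24}, these statements concern the expected loss and the input $\Yt$. They do not address finite training sets, or the practice of giving $Y$ to the network at inference.

\section{Appendices}

\subsection{Proof of the Robust SSDU minimizer}\label{app:main}

For a fixed set $A$ and index $j$, let
\[
e_{A,j}(f)=\E\,|f(M_A\Zt)_j-Z_j|^2 .
\]
The masks are independent of $(Z,\Zt)$, and $Y_j=Z_j$ for $j\in\Omega$, so
\begin{align}
L(f)&=\sum_{A,j}\Prob[S=A,\ j\in\Omega]\;e_{A,j}(f), \label{eq:sum1}\\
\E\|f(\Yt)-Z\|_2^2&=\sum_{A,j}\Prob[S=A]\;e_{A,j}(f). \label{eq:sum2}
\end{align}
Both sums are finite at $f=0$. Since $M_A\Zt$ has support $A$, the term $e_{A,j}(f)$ depends only on the $j$th output of $f$ on inputs with support $A$. Redefining that output on those inputs changes no other term. Hence $f$ minimizes either sum if and only if it minimizes each $e_{A,j}$ whose coefficient in that sum is non-zero. By Result \ref{res:ls}, the minimizers of \eqref{eq:sum2} are given by \eqref{eq:main}. It remains to show that the same coefficients are non-zero in both sums, which is \eqref{eq:cover}.

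Let $(\omega,\lambda)$ be a value of $(\Omega,\Lambda)$ with positive probability and $\omega\cap\lambda=A$. If $j\in\omega$, we are done. Otherwise $p_j<1$, and the block $B$ containing $j$ is disjoint from $\omega$. The pair
\[
(\omega\cup B,\ \lambda\setminus B)
\]
then also has intersection $A$, and its first set contains $j$. Its probability is a product over blocks in which only the factor for $B$ has changed, to $p_j(1-\pt_j)$. This is positive by \eqref{eq:req}. \hfill$\blacksquare$

\subsection{Proof of the correction}\label{app:corr}

Since $M_S(Z-\Yt)=-M_S\Nt$,
\begin{equation}
C(Z)=Y_0+R,\qquad R=N-\alpha^{-2}M_S\Nt. \label{eq:R}
\end{equation}
Given $(Y_0,S)$, the vector $R$ and the input noise $M_S(N+\Nt)$ are jointly circularly symmetric Gaussian, with cross-covariance
\[
\sigma_n^2M_S-\alpha^{-2}\alpha^2\sigma_n^2M_S=0 .
\]
By Result \ref{res:gauss}, $R$ is independent of $\Yt$ given $(Y_0,S)$. As $\Yt$ determines $S$,
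\begin{equation}
\E[R\,|\,Y_0,\Yt]=\E[R\,|\,Y_0,S]=0. \label{eq:R0}
\end{equation}
The map $C$ is affine with coefficients determined by $\Yt$, so $C(\E[Z|\Yt])=\E[C(Z)|\Yt]=\E[Y_0|\Yt]$. \hfill$\blacksquare$

\subsection{Proof of the loss weighting}\label{app:weight}

Let $D=I+\alpha^{-2}M_S$, the linear part of $C$. Suppose that $\Prob[S=A]>0$ and $j\notin A$. The probabilities $\Prob[S=A,\ j\in\Omega]$ and $\Prob[S=A]$ are products over blocks. They differ only in the factor for the block of $j$, which is $p_j(1-\pt_j)$ in the first and $1-p_j\pt_j$ in the second, so their ratio is $1/\mathcal{P}_{jj}$. Since $W$ and $D$ agree on $S$, it follows that $\E[W^2|S]=D^2$. The masks are independent of $(Z,\Zt)$, so also $\E[W^2|S,Z,\Zt]=D^2$.

Write $v=f(\Yt)$. We have $WM_\Omega(v-Y)=W(v-Z)$, and both $\Yt$ and $v-Z$ are functions of $(S,Z,\Zt)$. The left side of \eqref{eq:weight} therefore equals $\E[\|D(v-Z)\|_2^2\,|\,\Yt]$. By \eqref{eq:R},
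\[
D(v-Z)=C(v)-C(Z)=(C(v)-Y_0)-R .
\]
Expand the squared norm. The cross term vanishes by \eqref{eq:R0}, because $C(v)-Y_0$ is a function of $(Y_0,\Yt)$. Finally, the independence shown in Appendix \ref{app:corr} gives
\[
\E[\|R\|_2^2\,|\,Y_0,\Yt]=\E[\|R\|_2^2\,|\,Y_0,S]=\sigma_n^2\big(q+\alpha^{-2}|S|\big),
\]
which is the last term of \eqref{eq:weight}. \hfill$\blacksquare$

\subsection{Proof for arbitrary masks}\label{app:masks}

Neither the first paragraph of Appendix \ref{app:main} nor Appendix \ref{app:corr} uses the distribution of $(\Omega,\Lambda)$. This proves the sufficiency of \eqref{eq:cover} and the statement about Claim \ref{clm:corr}.

Conversely, suppose that \eqref{eq:cover} fails at $(A,j)$, and let $f$ satisfy \eqref{eq:main}. It minimizes every term present in \eqref{eq:sum2}, so it minimizes \eqref{eq:sum1}. Add $1$ to its $j$th output on inputs with support $A$. This leaves \eqref{eq:sum1} unchanged, but violates \eqref{eq:main} on the event $S=A$, which has positive probability. \hfill$\blacksquare$

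\end{document}
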